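# THE SQUARE-ROOT DEPTH SEPARATION IS NEARLY OPTIMAL FOR CASCADES WITH FOUR LABELS OR SOLVABLE UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tree cascade hands a label from layer to layer, whereas a forest only votes. Recent work separates the two through modular addition: a cascade with $L$ leaves can require a forest with $2^{\Omega(\sqrt L)}$ leaves at constant error. Could a more intricate running summary, or a different input distribution, give a much larger gap? We show that with at most four labels the exponent $1/2$ is the limit. Every such cascade, made of $N$ trees with at most $\ell$ leaves each, is approximated to error $\epsilon\le1/2$ under any distribution by a forest with $\ell^{N^{1/2+o(1)}\sqrt{\log(1/\epsilon)}}$ leaves. The layers may themselves be forests, provided that each passes on only its winning label. The bound also holds for any fixed number of labels when the label updates generate a solvable monoid. A lower bound matches it up to the $o(1)$ term, for $\ell\ge4$ and errors between $2^{-cN}$ and $1/3$, where $c>0$ is a constant. The construction also shows that width-four branching programs of length $n$ have probabilistic degree at most $n^{1/2+o(1)}$ over the integers. Non-solvable updates, which first appear with five labels, are not covered.

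## 1 INTRODUCTION

Tree-based models can be enlarged in two ways. Random forests add trees side by side (Breiman, 2001), while deep forest stacks them so that a layer can read the predictions of the previous one (Zhou & Feng, 2019). One measure of the value of stacking is the size of a flat forest that reproduces a stacked model.

Lyu et al. (2024) proved that this size can be exponential when no error is allowed. Anonymous (2027), the starting point of our work, considered positive error. They showed that a tree cascade adds $m$ inputs modulo $p$ with $(m-1)p^2$ leaves. For even $p$ and any fixed error below $1/2$, they also showed that a forest needs $2^{\Omega(\sqrt m)}$ leaves. This is far below their exponential bound for single trees, and they propose studying other tasks with compact sequential representations. Two questions follow.

*Can another task or distribution raise the square root to a larger power?*

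*How does the largest gap depend on the number of trees, their size, and the error?*

There is a reason to expect a larger gap. In modular addition the updates commute, so the answer depends only on a few counts, and counts are known to be cheap for voting (Aspnes et al., 1991; Alman & Williams, 2015). With three labels a cascade can already apply the updates $s\mapsto\pm s+b\bmod3$. The contribution of each increment then depends on a parity of many other layers. Nesting one count inside another multiplies two square roots and loses the whole saving.

We show that the saving can be kept for every solvable system of updates. The construction finds the inner count at a few checkpoints only, and then recurses between the checkpoints.

Our contributions, summarized in Table 1, are the following.

- We convert every cascade with at most four labels, and every solvable cascade with a fixed number of labels, into a forest. At fixed positive error, $L$ leaves become at most $2^{L^{1/2+o(1)}}$ leaves under any distribution. Within these classes, no task improves the exponent obtained from modular addition.
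- We allow the number of labels to grow when the cascade has one tree per layer and its label consists of a few counters, each controlled by the earlier ones.
- We extend the forest lower bound to large trees and small errors. This determines the worst-case gap for solvable cascades up to a factor $N^{o(1)}$ in its logarithm.

Table 1: Forest leaves for approximating a cascade of $N$ trees, each with at most $\ell\ge4$ leaves, at a fixed error in $(0,1/3]$. The number of labels is $p$.

| Cascade | Any with $p\le4$, or solvable with fixed $p$ | Tree cascade on $r$ counters, $r\log\log(2Np)=o(\log N)$ | A two-label tree cascade |
|---|---|---|---|
| Forest leaves | at most $\ell^{N^{1/2+o(1)}}$ (Theorem 6) | at most $\ell^{N^{1/2+o(1)}}$ (Theorem 8) | at least $\ell^{N^{1/2-o(1)}}$ (Theorem 9) |

## 2 RELATED WORK

**Depth in tree-based models.** The separations of Lyu et al. (2024) and Anonymous (2027) each analyze one family of targets. Our upper bounds hold for all targets computed by a class of cascades, and so limit what any such separation can achieve. Our lower bound applies the restriction and truncation argument of Anonymous (2027) to the generalized parity function of Lyu et al. (2024). Its additional ingredient is a moment estimate that accounts for tree size.

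**Voting and probabilistic polynomials.** Aspnes et al. (1991) determined how well the sign of a low-degree polynomial can agree with parity. Alman & Williams (2015) proved that every symmetric function of $n$ bits has probabilistic degree $O(\sqrt{n\log(1/\epsilon)})$, and Srinivasan et al. (2019) gave nearly tight bounds for each symmetric function. The Alman–Williams theorem is the closest earlier upper bound. It handles commuting updates, and our counting lemma is a version of their sampling and interpolation argument that also tracks coefficients. We know of no earlier square-root bound for general solvable updates. Golovnev et al. (2021) asked for a similar bound for De Morgan formulas, which we do not address.

**Decompositions of automata.** The theorem of Krohn & Rhodes (1965) splits a solvable automaton into counters and resets. It underlies constant-depth simulations by circuits (Barrington & Thérien, 1988) and transformers (Liu et al., 2023). Our recursion uses the self-reducibility of iterated products, as exploited by Allender & Koucký (2010). An analogous result is the quantum algorithm of Aaronson et al. (2019) for star-free languages, where search has square-root cost. To reduce the error we truncate a product of telescoping sums, following the sparse-grid idea of Smolyak (1963).

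## 3 PRELIMINARIES

Write $[n]=\{1,\dots,n\}$ and $[n]_0=\{0,\dots,n-1\}$. Logarithms have base two unless marked. The input space is any finite set $\mathcal X\subset\mathbb R^m$, and the label set is $\mathcal Y_p=[p]_0$ with $p\ge2$.

**Definition 1 (Trees and forests).** *A tree branches on tests $x_i\le\theta$ and has a label at each leaf. A forest is a finite list of trees. It predicts a label with the most votes, resolving ties by a uniformly random priority order. Its total number of leaves is $L(h_{\mathrm F})$, and $\mathcal H_{\mathrm F}$ is the class of forests.*

**Definition 2 (Cascades).** *A cascade has layers $h_1,\dots,h_D$. Layer $h_d$ is a forest of $K_d\ge1$ trees on $\mathcal X\times\mathcal Y_p$ with a fixed priority order, and $h_1$ ignores its second argument. With $s_0=0$ and $s_d=h_d(\boldsymbol x,s_{d-1})$, the output is $h_{\mathrm C}(\boldsymbol x)=s_D$. We write $N=\sum_dK_d$, and $\ell\ge2$ denotes a bound on the leaves of each tree. A tree cascade has $K_d=1$ for all $d$.*

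Tree cascades are the model of Anonymous (2027). Any layer may read any feature, so features can be reused freely.

**Definition 3 (Solvable cascades).** *The updates of a cascade are the maps $\tau_{d,\boldsymbol x}=h_d(\boldsymbol x,\cdot)$ from $\mathcal Y_p$ to itself. The cascade is solvable if every group contained in the monoid generated by these maps is solvable. The identity of such a group need not be the identity map.*

Every cascade with $p\le4$ is solvable. Indeed, a group of maps with identity $e$ acts faithfully by permutations on the image of $e$. It therefore embeds in $S_4$, which is solvable. The modular addition cascade is solvable for every $p$. So is any cascade whose updates are affine modulo a prime $p$.

**Definition 4 (Counter cascades).** *Let $\mathcal Z=\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_r}$ with $r\ge1$ and all $q_j\ge2$. A map $\sigma:\mathcal Z\to\mathcal Z$ is triangular if*
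$$\sigma(z)_j=a_j(z_{<j})\,z_j+b_j(z_{<j})\quad\text{with}\quad a_j(z_{<j})\in\{0,1\}$$
*for each $j$, where $z_{<j}=(z_1,\dots,z_{j-1})$. A cascade is on $r$ counters if its labels can be identified with such a set $\mathcal Z$ so that all updates are triangular.*

Thus each counter is either incremented or overwritten, as directed by the input and the earlier counters.

**Definition 5 (Approximation complexity).** *For $f:\mathcal X\to\mathcal Y_p$ and a distribution $\mathcal D$ on $\mathcal X$, let*
$$\mathcal C(\mathcal H_{\mathrm F},f,\mathcal D,\epsilon)=\min\{L(h)\mid h\in\mathcal H_{\mathrm F},\ \Pr[h(\boldsymbol x)\ne f(\boldsymbol x)]\le\epsilon\},$$
*where the probability is over $\boldsymbol x\sim\mathcal D$ and the priority order.*

We take $f$ to be the cascade itself. The risk of the resulting forest on any target then exceeds that of the cascade by at most $\epsilon$.

## 4 MAIN RESULTS

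Subsections 4.1 and 4.2 construct forests for solvable cascades and counter cascades. Subsection 4.3 gives the nearly matching lower bound.

### 4.1 Approximation Complexity Upper Bound for Solvable Cascades

Evaluating the trees of a cascade one after another yields a single tree with at most $\ell^N$ leaves. For solvable cascades, voting reduces the exponent to nearly its square root.

**Theorem 6.** *For every $p\ge2$ there is a constant $C_p$ with the following property. Let $h_{\mathrm C}$ be a solvable cascade with $p$ labels and $N\ge4$ trees, each with at most $\ell$ leaves. For every distribution $\mathcal D$ and $0<\epsilon\le1/2$,*
$$\log_\ell\mathcal C(\mathcal H_{\mathrm F},h_{\mathrm C},\mathcal D,\epsilon)\le\sqrt{N\log(1/\epsilon)}\cdot2^{C_p\sqrt{\log N\log\log N}}.$$
*In particular, this holds for every cascade with $p\le4$.*

A cascade with $L$ leaves has $N\le L$ and admits $\ell=L$. At fixed $p$ and $\epsilon$, Theorem 6 therefore gives a forest with at most $2^{L^{1/2+o(1)}}$ leaves. Hence the lower bound $2^{\Omega(\sqrt m)}$ of Anonymous (2027) cannot be raised to $2^{m^{1/2+\delta}}$, for any fixed $\delta>0$, using a solvable cascade with $O(m)$ leaves. This remains true if one changes the distribution, rereads features, or puts a forest in each layer.

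The proof has three steps. First, we represent intermediate results by random signed sums of box indicators. The cost of a representation is the base-$\ell$ logarithm of its number of terms. Costs add when one result determines what is computed next. Counting $k$ bits multiplies the cost of one bit by only about $\sqrt k$.

Second, the Krohn–Rhodes theorem replaces the label by $r=O_p(1)$ counters. Let $T_j(W)$ be the cost of following the first $j$ counters through $W$ trees. We cut a run into about $k$ pieces and find the first $j-1$ counters at each cut. Once these values are fixed, the effect of a piece on counter $j$ depends on that piece alone, and the effects can be combined by counting. Up to logarithmic factors,
$$T_j(kW)\lesssim k\,T_{j-1}(W)+\sqrt k\,T_j(W).$$
The expensive factor $k$ occurs at most $r$ times on any branch of the recursion. A suitable $k=N^{o(1)}$ therefore gives total cost $N^{1/2+o(1)}$.

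Third, we reduce the error by sharing one precision budget among $O(\log(1/\epsilon))$ pieces, and turn the signed sum into votes. Appendices B and C contain the details.

The argument also controls polynomial degree. A layered branching program of width $p$ has $p$ states. In each layer, each state reads one input bit and chooses the next state. Its updates and solvability are defined as for cascades.

**Corollary 7.** *Let $f:\{0,1\}^m\to\{0,1\}$ be computed by a solvable layered branching program of width $p$ and length $n\ge4$. This includes every program of width at most four. For $0<\epsilon\le1/2$, there is a random integer polynomial $P$ of degree at most*
$$\sqrt{n\log(1/\epsilon)}\cdot2^{O_p(\sqrt{\log n\log\log n})}$$
*such that $\Pr[P(\boldsymbol x)\ne f(\boldsymbol x)]\le\epsilon$ for every $\boldsymbol x$.*

### 4.2 Approximation Complexity Upper Bound for Counter Cascades

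The constant $C_p$ depends on the length of an algebraic decomposition. If the label is already a list of counters, the dependence can be made explicit.

**Theorem 8.** *There is an absolute constant $C$ with the following property. Let $h_{\mathrm C}$ be a tree cascade on $r$ counters, with $p$ labels and $N$ trees of at most $\ell$ leaves each. Put $\rho=r\log\log(2Np)$. For every distribution $\mathcal D$ and $0<\epsilon\le1/2$,*
$$\log_\ell\mathcal C(\mathcal H_{\mathrm F},h_{\mathrm C},\mathcal D,\epsilon)\le\sqrt{N\log(1/\epsilon)}\cdot2^{C(\rho+\sqrt{\rho\log N})}.$$

The last factor is $N^{o(1)}$ whenever $\rho=o(\log N)$. This permits $o(\log N/\log\log N)$ counters with moduli polynomial in $N$. For example, one counter may track the position of a walk while a second counts its visits to the origin. The proof uses the same recursion without the decomposition step, and appears in Appendix C.

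### 4.3 Approximation Complexity Lower Bound for Forests

We now show that the base $\ell$ and the factor $\sqrt{\log(1/\epsilon)}$ are also needed.

**Theorem 9.** *Let $p\ge2$, $\ell\ge4$ and $0<\epsilon\le1/3$. Put $n=\lfloor\ell/4\rfloor$ and $g=\lfloor\log_3(1/\epsilon)\rfloor$, and suppose $N\ge144g$. The function $f(\boldsymbol x)=\sum_ix_i\bmod2$ on $[2n]_0^N$ is computed by a solvable tree cascade with $N$ trees of at most $\ell$ leaves each. Under the uniform distribution $\mathcal U$,*
$$\mathcal C(\mathcal H_{\mathrm F},f,\mathcal U,\epsilon)\ge\frac{\epsilon}{11}\Big(2+\frac nN\Big)^{\sqrt{gN}/13}.$$

The proof restricts each coordinate to a random pair of adjacent values. A leaf rarely contains the input while also separating many of these pairs. A small forest therefore behaves like a low-degree voting polynomial, which cannot approximate parity. Appendix D proves the theorem and the following consequence.

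**Corollary 10.** *Fix $p\ge2$. Let $\mathcal C^*$ be the largest value of $\mathcal C(\mathcal H_{\mathrm F},h_{\mathrm C},\mathcal D,\epsilon)$ over input spaces, distributions, and solvable $p$-label cascades with $N$ trees of at most $\ell$ leaves each. As $N\to\infty$,*
$$\log_\ell\mathcal C^*=N^{1/2\pm o(1)}\sqrt{\log(1/\epsilon)},$$
*uniformly over $\ell\ge4$ and $2^{-N/10^5}\le\epsilon\le1/3$. For $p\le4$, the maximum is over all cascades.*

## 5 CONCLUSION AND FUTURE WORK

**Conclusion.** For cascades with at most four labels, and for solvable cascades with a fixed number of labels, the bounded-error separation from forests has exponent exactly $1/2$. Modular addition with an even modulus already attains it. The results concern representation, and give no guarantee for a training algorithm.

**Future work.** We do not know whether the factor $N^{o(1)}$ can be removed, or whether the exponent $1/2$ persists for non-solvable updates. With a fixed number of labels, any larger exponent requires a non-solvable group of updates. The smallest candidate is the iterated product in $A_5$, acting on five labels.

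## A PRELIMINARIES

Fix a cascade. A *box* is an intersection of sets $\{x_i\le\theta\}$ or $\{x_i>\theta\}$ whose tests occur in the cascade. The empty intersection is $\mathcal X$. We work with functions of the form $F=\sum\pm\mathbb I_R$, where each $R$ is a box. The *size* $\|F\|$ is the least number of terms in such a sum. Since boxes are closed under intersection,
$$\|0\|=0,\qquad\|1\|\le1,\qquad\|F\pm G\|\le\|F\|+\|G\|,\qquad\|FG\|\le\|F\|\,\|G\|.\tag{1}$$
For a vector $\boldsymbol F=(F_z)_{z\in Z}$, put $\|\boldsymbol F\|=\sum_z\|F_z\|$. Let $\boldsymbol e_z$ be the unit vector at $z$.

**Definition 11.** *Let $Z$ be finite. A $(c,\eta)$-representation of $f:\mathcal X\to Z$ is a random vector $\boldsymbol F$ such that $\|\boldsymbol F\|\le\ell^c$ always, and $\Pr[\boldsymbol F(\boldsymbol x)\ne\boldsymbol e_{f(\boldsymbol x)}]\le\eta$ for every $\boldsymbol x$. We call $c$ the cost and $\eta$ the error.*

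A constant has a $(0,0)$-representation. Any tree of the cascade, with its incoming label fixed, has a $(1,0)$-representation.

**Lemma 12.** *Suppose that $f:\mathcal X\to Z$ has a $(c,\eta)$-representation.*

1. *Every function of $f$ has a $(c,\eta)$-representation.*
2. *If $g_z:\mathcal X\to Z'$ has a $(c',\eta')$-representation for each $z\in Z$, then $\boldsymbol x\mapsto(f(\boldsymbol x),g_{f(\boldsymbol x)}(\boldsymbol x))$ has a $(c+c',\eta+\eta')$-representation.*
3. *If $c\ge1$ and $\eta\le1/16$, then $f$ has a $(9uc,2^{-u})$-representation for every real $u\ge1$.*

*Proof.* For part 1, add the coordinates that have the same image.

For part 2, let $\boldsymbol G_z$ represent $g_z$ and put $H_{z,z'}=F_zG_{z,z'}$. By Eq. (1), the size is at most $\ell^{c+c'}$. If $\boldsymbol F$ is correct at $\boldsymbol x$, then all coordinates with $z\ne f(\boldsymbol x)$ vanish there. Hence only $\boldsymbol G_{f(\boldsymbol x)}$ also needs to be correct.

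Part 3 is the usual majority amplification (see Harsha & Srinivasan, 2016). Choose an odd integer $t\in[u,3u]$ and independent copies $\boldsymbol F^1,\dots,\boldsymbol F^t$. Let $Q(\boldsymbol y)=\sum_{S\ne\emptyset}\alpha_S\prod_{i\in S}y_i$ be the multilinear polynomial of majority on $t$ bits. By Möbius inversion, the $\alpha_S$ are integers with $|\alpha_S|\le2^{|S|}$. Put $H_z=Q(F^1_z,\dots,F^t_z)$. Then
$$\|\boldsymbol H\|\le\sum_{S\ne\emptyset}|\alpha_S|\prod_{i\in S}\|\boldsymbol F^i\|\le3^t\ell^{ct}\le\ell^{9uc}.$$
Fixing a majority of the arguments of $Q$ to the same bit makes $Q$ identically equal to that bit, by uniqueness of multilinear expansions. So $\boldsymbol H$ is correct whenever most copies are. The error is at most $2^t16^{-t/2}\le2^{-u}$. □

The next lemma adapts the method of Alman & Williams (2015).

**Lemma 13.** *Suppose that $f_1,\dots,f_k:\mathcal X\to\{0,1\}$ have $(c,\eta)$-representations with $c\ge1$. For every $u\ge1$, the sum $\sum_if_i$ has a representation with cost $O(c\sqrt{ku}\log^3(2k))$ and error $k\eta+2^{-u}$.*

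*Proof.* Let $J=\lceil\log k\rceil$, and pad $\boldsymbol y\in\{0,1\}^k$ with zeros to length $2^J$. Start with $A_0=[2^J]$. Obtain $A_{j+1}$ by pairing the elements of $A_j$ and keeping one element of each pair, uniformly and independently. Define
$$S_j=\sum_{i\in A_j}y_i,\qquad E_j=S_j-2S_{j+1}\ \ (j<J),\qquad E_J=S_J.$$
Then $\sum_iy_i=\sum_{j=0}^J2^jE_j$. Also $|E_j|\le k$ for all $j$, and $|E_J|\le1$.

Fix $\boldsymbol y$ and $j<J$. Given $A_j$, the variable $E_j$ is a sum of at most $k$ independent symmetric terms in $[-1,1]$. Put
$$w=\min\big\{k,\big\lceil\sqrt{2k(u+J+1)}\big\rceil\big\}.$$
By Hoeffding's inequality, the probability that some $|E_j|$ exceeds $w$ is at most $2J\mathrm e^{-(u+J+1)}\le2^{-u}$.

For an integer $v\in[-w,w]$, consider the polynomial
$$\Lambda_v(E)=\binom{w+E}{w+v}\binom{w-E}{w-v}.$$
It has degree $2w$, takes integer values on integers, and equals $\mathbb I(E=v)$ on integers in $[-w,w]$. On $\{0,1\}^k$ we have $|\Lambda_v(E_j(\boldsymbol y))|\le(4k)^{2w}$. Let $Q_{j,v}$ be the multilinear expansion of this function of $\boldsymbol y$. It has at most $(2k)^{2w}$ monomials. By Möbius inversion its coefficients are integers of absolute value at most $(8k)^{2w}$. Their absolute sum is therefore at most $(4k)^{4w}$.

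For $z\in\{0,\dots,k\}$, define
$$P_z=\sum_{\substack{|v_0|,\dots,|v_J|\le w\\ \sum_j2^jv_j=z}}\ \prod_{j=0}^JQ_{j,v_j}.$$
If all $|E_j|\le w$, then $P_z(\boldsymbol y)=\mathbb I(\sum_iy_i=z)$ for every $z$. These polynomials have degree at most $2w(J+1)$. The absolute sum of all their coefficients is at most $(4k)^{5w(J+1)}$.

Substitute for $y_i$ the coordinate indexed by $1$ in the representation of $f_i$. A union bound gives the stated error. By Eq. (1), the cost is at most $w(J+1)(5\log(4k)+2c)$, which is of the stated order. □

**Lemma 14.** *Suppose that $f:\mathcal X\to Y\subseteq\mathcal Y_p$ has a $(c,\epsilon)$-representation with $c\ge0$ and $\epsilon<1$. Then $\mathcal C(\mathcal H_{\mathrm F},f,\mathcal D,\epsilon)\le|Y|^2N\ell^{c+1}$ for every $\mathcal D$.*

*Proof.* One leaf suffices if $|Y|=1$, so assume $|Y|\ge2$. By averaging, fix an outcome $\boldsymbol F$ that is correct with probability at least $1-\epsilon$ under $\mathcal D$. It is a sum of at most $\ell^c$ terms $\pm\mathbb I_R\boldsymbol e_y$ with $R$ nonempty. Replace each negative term by $\sum_{y'\in Y\setminus\{y\}}\mathbb I_R\boldsymbol e_{y'}$. This adds the same function to every coordinate.

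For each resulting term $\mathbb I_R\boldsymbol e_y$ and each $s\in Y$, create a tree that outputs $y$ on $R$ and $s$ elsewhere. The cascade has at most $N(\ell-1)$ tests, so a chain with at most $N\ell$ leaves suffices. Each label $y\in Y$ now receives $|Y|F_y+G$ votes, where $G$ does not depend on $y$. Labels outside $Y$ receive none. Wherever $\boldsymbol F$ is correct, $f(\boldsymbol x)$ is the unique winner. □

We use two published results.

**Lemma 15** (Krohn & Rhodes, 1965; see also Diekert et al., 2012). *Let $M$ be a monoid of maps on $\mathcal Y_p$ in which every group is solvable. There are a set $\mathcal Z$ as in Definition 4, a subset $\mathcal Z_0\subseteq\mathcal Z$, and a surjection $\phi:\mathcal Z_0\to\mathcal Y_p$ with the following property. For each $\tau\in M$ there is a triangular map $\hat\tau$ with $\hat\tau(\mathcal Z_0)\subseteq\mathcal Z_0$ and $\phi\circ\hat\tau=\tau\circ\phi$ on $\mathcal Z_0$.*

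This is the solvable case of the prime decomposition theorem. That theorem says that $(\mathcal Y_p,M)$ divides an iterated wreath product of flip-flops and simple groups dividing $M$. Each such group is a quotient of a group in $M$, so here it is cyclic and acts on itself by translations. A flip-flop acts on $\mathbb Z_2$ by the identity and the two constant maps. Every element of the wreath product is therefore triangular.

**Lemma 16** (Aspnes et al., 1991). *Let $P$ be a real polynomial of degree at most $k<N$ that is nowhere zero on $\{0,1\}^N$. Its sign differs from $(-1)^{\sum_ib_i}$ on at least $\sum_{i=0}^{\lfloor(N-k-1)/2\rfloor}\binom Ni$ points $\boldsymbol b$.*

Equivalently, the fraction of errors is at least $\Pr[X_N>k]$, where $X_N$ is a sum of $N$ independent uniform signs.

## B REPRESENTING PRODUCTS OF TRIANGULAR MAPS

Throughout this section, $\sigma_{d,\boldsymbol x}$ is a triangular map on $\mathcal Z$ for each $d\in[D]$ and $\boldsymbol x\in\mathcal X$. Layer $d$ has weight $K_d$, and the weights sum to $N$. We assume the following for some $\kappa\ge1$.

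**(H)** For every $d$, every $z\in\mathcal Z$ and every $u\ge1$, the function $\boldsymbol x\mapsto\sigma_{d,\boldsymbol x}(z)$ has a $(\kappa\sqrt{K_du},2^{-u})$-representation.

For an interval $I$ of layers, let $K(I)$ be its total weight and $\sigma_{I,\boldsymbol x}$ the composition of its maps in order. This composition is triangular. Indeed, the first $j-1$ counters evolve without reference to the others, and maps $s\mapsto as+b$ with $a\in\{0,1\}$ are closed under composition. Put
$$B=\log(2N|\mathcal Z|)\ge2,\qquad\rho=r\log B.$$
All implicit constants in this section are absolute.

**Lemma 17.** *For any integer $k\ge1$, an interval of weight at most $W$ splits into at most $2k$ consecutive pieces, each of which is a single layer or has weight at most $W/k$.*

*Proof.* Repeatedly remove the longest prefix of weight at most $W/k$. If that prefix is empty, remove one layer. Any two adjacent pieces have total weight greater than $W/k$, so there are fewer than $2k$ pieces. □

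**Lemma 18.** *There is a number $1\le\Gamma\le2^{O(\rho+\sqrt{\rho\log N})}$ such that, for every nonempty interval $I$ and every $z$, the function $\boldsymbol x\mapsto\sigma_{I,\boldsymbol x}(z)$ has a $(\kappa\Gamma\sqrt{K(I)},1/16)$-representation.*

*Proof.* Fix an integer $k\ge2$, and let $A=C_1B^6$ for a sufficiently large absolute constant $C_1$. Define
$$U(j,n)=2\kappa A^nk^{(n+j+1)/2}.$$
We prove the following claim by induction on $n$.

*If $K(I)\le k^n$ and $0\le j\le r$, then for every $z$, the first $j$ coordinates of $\sigma_{I,\boldsymbol x}(z)$ have a $(U(j,n),1/16)$-representation.*

For $j=0$ the function is constant. For $n=0$ there is a single layer, and (H) with $u=4$ suffices.

Let $j,n\ge1$. Use Lemma 17 to split $I$ into $I_1,\dots,I_t$, where $t\le\min\{2k,N\}$. For each $j'$ and each starting state, the first $j'$ coordinates produced by any piece have a $(U(j',n-1),1/16)$-representation. For pieces of weight at most $k^{n-1}$ this is the induction hypothesis. For single layers it follows from (H), because $2\kappa k^{n/2}\le U(0,n-1)$. Set $u=5B$, and amplify all these representations to error $2^{-u}$ by Lemma 12(3).

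**Step 1: the earlier counters at the cuts.** Let $v_0=z_{<j}$, and let $v_i$ be the first $j-1$ counters after piece $I_i$. The value $v_i$ depends only on $\boldsymbol x$ and $v_{i-1}$. Repeated use of Lemma 12(2) represents $(v_1,\dots,v_t)$ with cost
$$9ut\,U(j-1,n-1)=O(Bk)\,U(j-1,n-1)\tag{2}$$
and error $t2^{-u}$.

**Step 2: counter $j$ for fixed values at the cuts.** Fix an arbitrary tuple $(v_1,\dots,v_t)$. When piece $I_i$ starts with the earlier counters equal to $v_{i-1}$, it acts on counter $j$ as
$$s\mapsto a_i(\boldsymbol x)s+b_i(\boldsymbol x),\qquad a_i(\boldsymbol x)\in\{0,1\},\quad b_i(\boldsymbol x)\in[q_j]_0.$$
This defines $a_i$ and $b_i$ on all inputs, including those for which the fixed tuple is not the true one. The pair $(a_i,b_i)$ is determined by the outputs at $s=0$ and $s=1$. It therefore has a representation with cost $18u\,U(j,n-1)$ and error $2^{1-u}$.

Put $a_0=0$ and $b_0=z_j$, and let $i^*$ be the last index with $a_{i^*}=0$. Applying the $t$ maps to $z_j$ gives
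$$\sum_{i=i^*}^tb_i\bmod q_j.\tag{3}$$
For $i_0\ge1$, we have $i^*\ge i_0$ exactly when $\sum_{i\ge i_0}(1-a_i)>0$. Binary search thus finds $i^*$ with $\lceil\log(t+1)\rceil$ counts. Given $i^*$, we count for each binary digit how many $b_i$ with $i\ge\max\{i^*,1\}$ have that digit equal to one. These $\lceil\log q_j\rceil$ further counts determine Eq. (3).

In all, there are at most $2B$ adaptively chosen counts. Once the earlier answers are fixed, each is a sum of $t$ bits whose $i$-th bit is a function of $(a_i,b_i)$. By Lemma 13 and Lemma 12, Eq. (3) has a representation with cost
$$2B\cdot O\big(u\,U(j,n-1)\sqrt{tu}\,\log^3(2t)\big)=O(B^6\sqrt k)\,U(j,n-1)\tag{4}$$
and error $2B(2t+1)2^{-u}$.

**Step 3: combining the two.** For the true tuple, $v_t$ and Eq. (3) are the required $j$ coordinates. We combine Steps 1 and 2 by Lemma 12(2), which needs no union bound over the tuples. Since $N\le2^B/4$ and $B\le2^B$, the error is at most
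$$7BN2^{-5B}\le2^{1-3B}<1/16.$$
We also have $kU(j-1,n-1)=\sqrt k\,U(j,n-1)$. Hence the costs in Eqs. (2) and (4) sum to at most $A\sqrt k\,U(j,n-1)=U(j,n)$ when $C_1$ is large enough. This proves the claim.

Now take $j=r$ and $n=\lceil\log_kK(I)\rceil$. The cost is at most $\kappa\Gamma\sqrt{K(I)}$ with
$$\Gamma=2A^{1+\log_kN}k^{(r+2)/2}.$$
Choosing $\log k=\big\lceil\sqrt{\log(2N)\log(B)/r}\,\big\rceil$ gives $\log\Gamma=O(\rho+\sqrt{\rho\log N})$. □

Majority amplification would reach error $2^{-\lambda}$ at the price of a factor $\lambda$. The next lemma reduces this factor to $O(B\sqrt\lambda)$.

**Lemma 19.** *For every $z$ and every integer $1\le\lambda\le N$, the function $\boldsymbol x\mapsto\sigma_{[D],\boldsymbol x}(z)$ has a representation with error $2^{-\lambda}$ and cost $\kappa\sqrt{N\lambda}\cdot2^{O(\rho+\sqrt{\rho\log N})}$.*

*Proof.* Split $[D]$ into $t\le2\lambda$ pieces $I_i$, each a single layer or of weight at most $N/\lambda$. Let $M_i(\boldsymbol x)$ be the matrix whose row $z'$ is the unit vector at $\sigma_{I_i,\boldsymbol x}(z')$. We must represent row $z$ of $M_1\cdots M_t$. Define the size of a matrix as the largest size of a row. By Eq. (1), this is subadditive and submultiplicative.

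Put $T=5\lambda$. For $n\in[T]$, form a random matrix $M_{i,n}$ by representing each row of $M_i$ with error $2^{-3Bn}$. Use independent randomness for different pieces. A union bound over the rows gives
$$\Pr[M_{i,n}(\boldsymbol x)\ne M_i(\boldsymbol x)]\le4^{-n}.$$
By (H), Lemma 18 and Lemma 12(3), we can arrange that $M_{i,n}$ has size at most $\ell^{c_i(n)}$, where
$$c_i(n)=\begin{cases}\kappa\sqrt{3BnK(I_i)},&I_i\text{ is a single layer},\\ 27Bn\kappa\Gamma\sqrt{N/\lambda},&\text{otherwise}.\end{cases}$$
Let $M_{i,0}=0$ and $\Delta_{i,n}=M_{i,n}-M_{i,n-1}$, and define
$$H=\sum_{\substack{n_1,\dots,n_t\ge1\\ n_1+\dots+n_t\le T}}\Delta_{1,n_1}\cdots\Delta_{t,n_t}.$$

We first bound the error at a fixed $\boldsymbol x$. For this purpose only, set $M_{i,n}=M_i$ for $n>T$. Let $\nu_i$ be the least $n\ge1$ such that $M_{i,n'}(\boldsymbol x)=M_i(\boldsymbol x)$ for all $n'\ge n$. Then
$$\Delta_{i,n}(\boldsymbol x)=0\ \text{ for }n>\nu_i,\qquad\sum_{n=1}^{\nu_i}\Delta_{i,n}(\boldsymbol x)=M_i(\boldsymbol x).$$
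If $\sum_i\nu_i\le T$, the sum defining $H$ contains every nonzero term in the expansion of the product. In that case $H(\boldsymbol x)=M_1(\boldsymbol x)\cdots M_t(\boldsymbol x)$.

For $n\ge2$, the event $\nu_i=n$ forces $M_{i,n-1}$ to be wrong at $\boldsymbol x$. Thus $\Pr[\nu_i=n]\le4^{1-n}$ for all $n\ge1$, and $\mathbb E\,2^{\nu_i}\le4$. By independence and Markov's inequality,
$$\Pr\Big[\sum_i\nu_i>T\Big]\le4^t2^{-T}\le2^{-\lambda}.$$

We next bound the size. The sum defining $H$ has $\binom Tt\le2^T$ terms, and $\Delta_{i,n}$ has size at most $2\ell^{c_i(n)}$. For each term, the Cauchy–Schwarz inequality gives
$$\sum_ic_i(n_i)\le\kappa\sqrt{3BNT}+27BT\kappa\Gamma\sqrt{N/\lambda}=O(B\kappa\Gamma\sqrt{N\lambda}).$$
The remaining factor $2^{T+t}$ adds at most $7\lambda\le7\sqrt{N\lambda}$ to the cost. Since $B\le2^\rho$, row $z$ of $H$ is the required representation. □

## C COMPLETE PROOFS FOR THEOREMS 6 AND 8

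Put $\lambda=\lceil\log(1/\epsilon)\rceil\le2\log(1/\epsilon)$. If $\lambda>N$, the exact tree with at most $\ell^N$ leaves proves both theorems. We therefore assume $\lambda\le N$.

Let $Y$ be the set of labels on the leaves of the last layer, so that $|Y|\le N\ell$. By Lemma 14, a $(c,\epsilon)$-representation of $h_{\mathrm C}:\mathcal X\to Y$ implies
$$\log_\ell\mathcal C(\mathcal H_{\mathrm F},h_{\mathrm C},\mathcal D,\epsilon)\le c+3+3\log N.\tag{5}$$

*Proof of Theorem 6.* Apply Lemma 15 to the monoid generated by the updates, and fix one lift $\hat\tau$ for each of its elements. There are finitely many monoids of maps on $\mathcal Y_p$, so $r$ and $|\mathcal Z|$ are bounded in terms of $p$. Set $\sigma_{d,\boldsymbol x}=\hat\tau_{d,\boldsymbol x}$, and choose $z\in\mathcal Z_0$ with $\phi(z)=0$. Induction over the layers gives
$$h_{\mathrm C}(\boldsymbol x)=\phi(\sigma_{[D],\boldsymbol x}(z)).$$

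It remains to check (H). The update $\tau_{d,\boldsymbol x}$, and hence its lift, is determined by $p^2$ vote counts, one for each incoming label and each candidate label. Each count is a sum of $K_d$ bits with $(1,0)$-representations. Apply Lemma 13 to each with parameter $u+2\log p$, and combine them by Lemma 12. This proves (H) with $\kappa=O_p(\log^3N)$.

Here $\rho=O_p(\log\log N)$. Lemma 19 and Lemma 12(1) represent $h_{\mathrm C}$ with error at most $\epsilon$ and cost $\sqrt{N\lambda}\cdot2^{O_p(\sqrt{\log N\log\log N})}$. Eq. (5) completes the proof. □

*Proof of Theorem 8.* Take $\sigma_{d,\boldsymbol x}=\tau_{d,\boldsymbol x}$, so that $|\mathcal Z|=p$. Each function $\boldsymbol x\mapsto\sigma_{d,\boldsymbol x}(z)$ is a tree, and (H) holds with $\kappa=1$. The parameter $\rho$ of Appendix B equals $r\log\log(2Np)$. Apply Lemma 19 and Eq. (5). □

*Proof of Corollary 7.* If $\lambda>n$, use the exact polynomial, which has degree at most $n$.

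Otherwise, note that Lemmas 12, 13, 18 and 19 use no property of size beyond Eq. (1). For an integer function on $\{0,1\}^m$ with multilinear expansion $F=\sum_S\alpha_S\prod_{i\in S}x_i$, redefine
$$\|F\|=\sum_S|\alpha_S|2^{|S|}.$$
This satisfies Eq. (1). The coefficients are integers, so $\deg F\le\log\|F\|$ for $F\ne0$.

Take $\ell=5$. Since $\|x_i\|+\|1-x_i\|=5$, the successor of any fixed state has a $(1,0)$-representation. A whole update thus has a $(p,0)$-representation. After lifting by Lemma 15, (H) holds with $K_d=1$ and $\kappa=p$. Lemma 19 and Lemma 12(1) represent $f$ with error at most $\epsilon$ and cost $c=\sqrt{n\lambda}\cdot2^{O_p(\sqrt{\log n\log\log n})}$. The coordinate indexed by $1$ is the required polynomial, of degree at most $c\log5$. □

## D COMPLETE PROOFS FOR THEOREM 9

*Proof of Theorem 9.* Layer $d$ tests whether the incoming label is zero, isolates the value of $x_d$, and outputs the updated parity. The first layer omits the label test. Each tree has at most $4n\le\ell$ leaves. All updates take values in $\{0,1\}$, so the cascade is solvable.

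Now consider a forest with $L$ leaves and error at most $\epsilon$, and fix a priority order that attains this error bound. Let $V_y$ be the number of votes for $y$. Put $G=V_0-V_1\pm1/2$, with the plus sign exactly when $0$ has priority over $1$. Wherever the forest is correct, $G$ has sign $(-1)^{f(\boldsymbol x)}$.

**Step 1: restriction to adjacent pairs.** Write $\boldsymbol x=2\boldsymbol a+\boldsymbol b$, with $\boldsymbol a\in[n]_0^N$ and $\boldsymbol b\in\{0,1\}^N$ uniform and independent. A leaf is a product of intervals $R=\prod_iR_i$. Say that $R$ *cuts* coordinate $i$ if $R_i$ contains exactly one of $2a_i$ and $2a_i+1$. Let $c_R(\boldsymbol a)$ be the number of cut coordinates. For fixed $\boldsymbol a$, the indicator of $R$ is a polynomial in $\boldsymbol b$ of degree at most $c_R(\boldsymbol a)$.

The interval $R_i$ cuts some number $e_i\le2$ of the $n$ possible pairs. With $\gamma=2+n/N$, independence of the coordinates gives
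$$\mathbb E\big[\mathbb I_R(\boldsymbol x)\gamma^{c_R(\boldsymbol a)}\big]\le\prod_{i=1}^N\Big(1-\frac{e_i}n+\frac{\gamma e_i}{2n}\Big)\le\Big(1+\frac1N\Big)^N\le\mathrm e.\tag{6}$$

**Step 2: removing leaves of high degree.** Let $0\le\beta<N$. For each $\boldsymbol a$, delete from $G$ the contributions of all leaves with $c_R(\boldsymbol a)>\beta$. What remains is a polynomial in $\boldsymbol b$ of degree at most $\lfloor\beta\rfloor$. Its values lie in $\mathbb Z+1/2$, so it is nowhere zero. By Eq. (6), Markov's inequality and a union bound, it differs from $G$ with probability at most $\mathrm eL\gamma^{-\beta}$. Applying Lemma 16 for each $\boldsymbol a$ and averaging gives
$$\Pr[X_N>\beta]\le\epsilon+\mathrm eL\gamma^{-\beta}.\tag{7}$$

**Step 3: a tail estimate.** Divide the $N$ signs into $g$ groups, each of size at least $M=\lfloor N/g\rfloor\ge144$. A group sum is symmetric and takes each value with probability at most $M^{-1/2}$. It has at most $\sqrt M/12+1$ possible values in $[-\sqrt M/12,\sqrt M/12]$. It therefore exceeds $\sqrt M/12$ with probability at least
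$$\frac12-\frac{\sqrt M/12+1}{2\sqrt M}\ge\frac5{12}.$$
Take $\beta=g\sqrt M/12$. Since $M\ge\frac{144}{145}\cdot\frac Ng$, we have $\beta\ge\sqrt{gN}/13$. Since $g\ge1$ and $\epsilon\le3^{-g}$,
$$\Pr[X_N>\beta]\ge(5/12)^g\ge\tfrac54\cdot3^{-g}\ge\tfrac54\epsilon.$$
Eq. (7) now gives $L\ge\epsilon\gamma^\beta/(4\mathrm e)$, and $4\mathrm e<11$. □

*Proof of Corollary 10.* Theorem 6 gives the upper bound.

For the lower bound, $g\le\log(1/\epsilon)\le N/10^5$, so Theorem 9 applies. Moreover, $\epsilon/11>3^{-g}/33\ge2^{-7g}$ and $7g\le\sqrt{gN}/26$. Since $\gamma\ge2$, it follows that
$$\mathcal C^*\ge\gamma^{\sqrt{gN}/26}.$$
If $\ell\le N^3$, then $\log_\ell\gamma\ge1/(3\log N)$. If $\ell>N^3$, then $\gamma\ge\ell/(8N)\ge\ell^{1/3}$. Finally, $g\ge\frac14\log(1/\epsilon)$. In both cases,
$$\log_\ell\mathcal C^*=\Omega\big(\sqrt{N\log(1/\epsilon)}\,/\log N\big),$$
which completes the proof. □
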